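# Optimal No-Regret Caching in Networks under Partial Observation of Hits and Misses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controller of a caching system rarely sees every request, and whether it sees one often depends on whether the request was a hit. Existing regret guarantees for this situation concern a single cache. We consider an arbitrary caching system in which hits are observed with probability $a$ and misses with probability $b$. We determine the worst-case minimax regret over systems of Littlestone dimension $d$, up to universal constants, for all $a$, $b$, $d$ and horizons $T$. For long horizons the larger probability governs the regret, and the smaller one enters only through a logarithm, which is unavoidable. For bipartite networks with $k$ cache slots and user degree $\Delta$, the worst-case minimax regret is $\Theta(\sqrt{kT\ln(e\Delta)/b})$ for every $a\le b$, including $a=0$. We also give an explicit perturbed-leader policy for these networks, with a polynomial-time variant that competes with a $1-1/e$ fraction of the optimum. No regret bound depends on the catalog size or the number of users.

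**Index Terms.** Caching networks, Online learning, Partial observation, Littlestone dimension.

## I. Introduction

Caches reduce delay and traffic by keeping content near its users. They usually operate in groups. In a femtocaching network [5], a user can fetch a file from any helper in range, so the value of a copy depends on what the other helpers store.

Online learning provides placement policies that need no statistical model of the requests [2]–[4]. Their quality is measured by the *regret*, the number of misses in excess of the best fixed placement. Most of these policies assume that every request is reported to them.

Ben Mazziane, Faticanti, Alouf and Neglia [1] point out that this assumption fails in femtocaching, where the base station normally hears only about misses. They define three regimes, in which observation with probability $p$ applies to all requests (BPO), to hits only (HPO), or to misses only (MPO). For one cache of capacity $C$, their policy NFPL has regret $O(\sqrt{CT}/p)$ under BPO. They handle the other two regimes by discarding observations until BPO holds, and they leave bipartite networks open.

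Discarding observations leaves nothing to learn from in the motivating example, where no hit is reported. This raises a general question: how much is each kind of observation worth to a caching system?

### A. Contributions

*Our main result is the minimax regret of caching systems of Littlestone dimension $d$, up to universal constants, for every pair of observation probabilities and every horizon* (Theorem 1). In the regimes of [1], with all rates capped at $T$, it reads as follows.

| Regime | Worst-case minimax regret |
|---|---|
| BPO | $\Theta\big(\sqrt{dT/p}\big)$ |
| HPO, including $p=0$ | $\Theta\big(\sqrt{dT\ln(e\min\{1/p,\,T/d\})}\big)$ |
| MPO, with $L=\ln(e/p)$ | $\Theta\Big(dL\big/\big[p\ln\big(1+\sqrt{dL/(p^2T)}\big)\big]\Big)$ |

For long horizons, HPO and MPO thus cost a factor $\sqrt{\ln(e/p)}$, whereas any reduction to BPO costs $1/\sqrt p$.

For bipartite networks we prove more. When misses are observed at least as often as hits, even this logarithm disappears, and we obtain matching bounds (Theorem 2). This settles the worst-case regret of bipartite caching under BPO, HPO and miss-only observation.

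These upper bounds use the minimax theorem and are not computationally efficient. Theorem 3 complements them with an explicit policy, T-NFPL, whose noise is tilted to match the observation rule.

### B. Road map

Section II defines the problem and Section III reviews earlier work. Section IV presents the policies and their guarantees, and Section V concludes. Complete proofs are in the supplementary material.

## II. Problem Formulation

A *caching system* is a finite set $\mathcal U$ of request types together with a nonempty family $\mathcal S\subseteq2^{\mathcal U}$. Each $S\in\mathcal S$ is the set of types served by some feasible configuration.

An oblivious adversary fixes requests $\mathbf f=(f_1,\dots,f_T)\in\mathcal U^T$. At step $t$, a randomized policy chooses $S_t\in\mathcal S$. The request is a hit if $f_t\in S_t$ and a miss otherwise. The policy observes $Z_t=f_t$ with probability $a$ after a hit and with probability $b$ after a miss. Otherwise it observes $Z_t=\bot$.

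The parameters $a,b,T$ are known. As in [1], the regret does not charge for reconfigurations. The minimax regret is

$$
\mathcal R_T^*(\mathcal S)=\inf_{\text{policies}}\ \max_{\mathbf f}\Big(\max_{S\in\mathcal S}\sum_t\mathbf 1(f_t\in S)-\mathbb E\sum_t\mathbf 1(f_t\in S_t)\Big).
$$

It is nonincreasing in $a$ and in $b$, because a policy can discard observed hits or observed misses.

A *network* has $m$ caches, each storing $C$ out of $N$ files. Every user is adjacent to at most $\Delta$ caches, and every cache has at least one user. A request type is a user–file pair. It is served if a cache adjacent to the user stores the file.

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $a$, $b$ | observation probabilities of hits and misses |
| $p$, $P$ | $\min\{a,b\}$ and $\max\{a,b\}$ |
| $\pi(x)=ax+b(1-x)$ | probability of observing a request with hit probability $x$ |
| $k=mC$ | number of slots in a network |
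| $D=k\ln(e\Delta)$ | effective dimension of a network |
| $A\triangle S$ | symmetric difference |
| $\varphi(s)$ | $e^s-1-s$ |

## III. Background and Related Work

### A. Littlestone dimension and partial feedback

Consider a complete binary tree whose internal nodes are labeled by request types. The family $\mathcal S$ *shatters* the tree if, for every branch, some $S\in\mathcal S$ contains the labels at which the branch turns right and excludes those at which it turns left. The *Littlestone dimension* is the largest depth of a shattered tree. It equals the optimal mistake bound of a deterministic learner that predicts membership in an unknown $S\in\mathcal S$, and this bound is attained by a learner that updates only after mistakes [8]. A single cache has dimension at most $C$. A network has dimension $O(D)$ (Supplement A).

With full observation, Ben-David, Pál and Shalev-Shwartz [9] proved regret $O(\sqrt{dT\ln T})$. Alon et al. [10] removed the logarithm by chaining over fractional covers. Chase and Mehalel [11] study the realizable case for proper learners, which, like caching policies, must choose from the class.

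BPO is an instance of label-efficient prediction [12]. The closest outcome-dependent model is apple tasting [13], whose agnostic regret is $\sqrt{dT}$ up to logarithms [14]. There the learner sees each instance before acting, and only the label can be hidden. Here the entire request can be hidden. Observing only hits or only misses is also related to sparse bandits [15], whose bounds depend on the number of arms.

### B. Online learning for caching

Regret $\Theta(\sqrt{CT})$ is known for a fully observed single cache [2], [3], and fully observed networks are treated in [3], [4]. Partial observation has been studied for one cache, with stochastic requests in [6] and adversarial requests in [7], [1].

**Table II. Comparison of regret guarantees.**

| Result | System | Observation | Regret |
|---|---|---|---|
| OGD [2] | one cache | full | $O(\sqrt{CT})$ |
| FPLGR [7] | one cache | MPO | $O(NC\sqrt T)$ |
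| NFPL [1] | one cache | $p>0$ | $O(\sqrt{CT}/p)$ |
| [10] | dimension $d$ | full | $O(\sqrt{dT})$ |
| Theorem 1 | dimension $d$ | all $a,b$ | tight, see (2) |
| Theorem 2 | network | $a\le b$ | $\Theta(\sqrt{DT/b})$ |
| Theorem 3 | network | $b>0$ | see (3) |

## IV. Policies for Partially Observed Caching Systems

### A. Policy description

**Posterior sampling.** Given a prior on $\mathbf f$, let $S^*$ be a best configuration in hindsight. The policy draws $S_t$ from the conditional law of $S^*$ given $Z_{<t}$. A bound that holds for every prior yields a worst-case policy through the minimax theorem. This use of Thompson sampling follows [16]–[18].

**T-NFPL.** For a network, write $z_{j,i}=1$ if cache $j$ stores file $i$. For a request $f=(u,i)$, let $c_f(z)=\min\{1,\sum_{j\sim u}z_{j,i}\}$. The policy keeps counts $\hat n_f$, initially zero, and has a parameter $\eta>0$. One *draw* consists of two operations.

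1. Sample independent noises $\xi_{j,i}=-\eta\int_0^{V_{j,i}}dv/\pi(v)$, with $V_{j,i}$ uniform on $(0,1)$.
2. Return the placement maximizing

$$
\sum_f\hat n_f\,c_f(z)+\langle\xi,z\rangle. \tag{1}
$$

Each step installs a fresh draw. When a request $f$ is observed, the policy simulates independent draws, each with its own observation coin, until $f$ would have been observed. It then adds the number of simulations to $\hat n_f$.

The *relaxed* variant maximizes (1) over fractional placements, which is a linear program. Each cache $j$ then independently samples $C$ files with marginals $z_{j,\cdot}$, for example by systematic sampling. This rounding is part of the draw.

The policy combines Follow-the-Perturbed-Leader [19] with geometric resampling [20]. For $a=b$ its noise is uniform, as in NFPL. For $a=0$ it is the negative of an exponential variable. Choosing noise to suit the feedback follows the hazard-rate idea of [21].

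### B. Regret guarantees

When $bT\ge d$, define

$$
L=\ln\frac{eP}{\max\{p,d/T\}},\qquad y=\sqrt{\frac{PdL}{b^2T}},\qquad \rho=\frac{dL}{b\ln(1+y)}. \tag{2}
$$

> **Theorem 1.** Let $2\le d\le T$ and $a,b\in[0,1]$. The supremum of $\mathcal R_T^*(\mathcal S)$ over systems of Littlestone dimension at most $d$ is $\Theta(\rho)$ if $bT\ge d$, and $\Theta(T)$ otherwise. The constants are universal.

**Difficulty in proving Theorem 1.** A routine analysis of exponential weights depends on $\ln|\mathcal S|$, and hence on the catalog. The covers of [9], [10] avoid this dependence, but they are built from requests that our policy may never see. Moreover, a request with hit probability near $0$ or $1$ can carry a very large importance weight. A few errors of the cover on such requests can dominate the variance.

*Sketch of the proof.* We introduce *trackers*, which exist only in the analysis. A tracker runs a mistake-bounded learner and queries $S^*$ wherever the learner's conditional probability of error reaches $\tau$. It is therefore accurate on every request type, observed or not. Its answers cost only $O(d\ln(e/\tau))$ nats over the whole horizon. We chain trackers with geometrically decreasing thresholds. The first threshold is polynomial in the ratio of the observation rates, which produces $L$. Conditioning to reduce uncertainty is reminiscent of pinning [22], and chaining information bounds appears in [23].

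The lower bound hides a line in a finite plane of order $q$. The lines form a family of dimension two, but locating the hidden line takes order $\ln q$ nats. Testing a wrong line reveals very little about the right one. The details are in Supplement B. ∎

**Scope of the lower bound.** The upper bound holds for every system. The lower bound holds for some system of each dimension, as it must: a family containing $\mathcal U$ has no regret, whatever its dimension.

> **Theorem 2.** Let $a\le b$, $N\ge2k$ and $bT\ge D$. There are universal constants $c_1,c_2>0$ such that every network satisfies
> $$c_1\sqrt{kT/b}\ \le\ \mathcal R_T^*\ \le\ c_2\sqrt{kT\ln(e\Delta)/b}.$$
> For all $C$ and $m\ge\Delta$, some network has $\mathcal R_T^*\ge c_1\sqrt{kT\ln(e\Delta)/b}$, even when $a=b$.

*Sketch of the proof.* In a network, a tracker can build its prediction from copies known to belong to the optimum. Its error probability is then proportional to the miss probability, which cancels the importance weight. We stop the chain at a different level for each request type. The details are in Supplement C. ∎

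**Misses suffice for femtocaching.** For bounded $\Delta$ and $N\ge 2k$, take $b=1$. On every such network, a base station that sees only misses matches the full-information regret up to a constant.

### C. Time complexity

> **Theorem 3.** Let $b>0$, $L_0=\ln(eP/b)$ and $\eta=\max\{2\sqrt{\Delta PT/(kL_0)},\,2\Delta P/b\}$. On every network, T-NFPL has regret at most
> $$R=4\sqrt{\Delta kL_0T/P}+2\Delta kL_0/b. \tag{3}$$
> Its relaxed variant has at least $(1-1/e)\mathrm{OPT}-R$ expected hits, where $\mathrm{OPT}$ counts the hits of the best fixed placement. Both variants solve (1) at most twice per request in expectation.

*Sketch of the proof.* Increasing one count has no more effect than shifting $\Delta$ noise coordinates. The tilted noise makes this effect proportional to the observation probability, which cancels the variance of resampling. The details are in Supplement D. ∎

For bounded $\Delta$ and $a\le b$, the bound (3) matches Theorem 2. For one cache it gives $O(\sqrt{CT/p})$ under BPO and $O(\sqrt{CT})$ under HPO. The relaxed variant is useful because exact placement in networks is NP-hard [5]. Neither variant retains the constant amortized time of [1].

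### D. Trade-off between the regret and the observation rates

Theorem 1 identifies two ways to stay within a factor $O(\sqrt{\ln(eT/d)})$ of the full-information rate $\sqrt{dT}$. A system can report all misses and no hits. It can also report all hits and a vanishing fraction $\sqrt{d\ln(eT/d)/T}$ of the misses.

Some misses must be reported. If $b\le d/T$, the worst-case regret is linear even when every hit is observed.

## V. Conclusion

We determined the worst-case cost of observing hits and misses at different rates, in terms of the Littlestone dimension of the system. For bipartite networks we obtained the exact order when $a\le b$, and an explicit policy for all $b>0$.

When $a>b$, Theorem 1 gives networks regret $O(\sqrt{DL_0T/a}+DL_0/b)$. We have not determined whether networks of bounded degree need the factor $L_0$. It is also open whether an oracle-efficient policy can attain the logarithmic dependence on $\Delta$.

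## Supplementary Material

### A. Common tools

**Reduction to a prior.** There are finitely many request sequences and deterministic policies. By the minimax theorem, it suffices to bound the expected regret of posterior sampling under an arbitrary prior on $\mathbf f$.

Let $x_t(f)=\Pr(f\in S^*\mid Z_{<t})$ and $\pi_t(f)=\pi(x_t(f))$. Given $\mathbf f$ and $Z_{<t}$, request $t$ is a hit with probability $x_t(f_t)$ and is observed with probability $\pi_t(f_t)$. Let $\nu_t$ be the law of $Z_t$ given $Z_{<t}$, and write $\nu_t[h]=\sum_z\nu_t(z)h(z)$, also for random functions $h$. The symbol $\bot$ belongs to no set, and $x_t(\bot)=0$.

For $\gamma\in(0,b]$, put $w_t(f)=1/\max\{\pi_t(f),\gamma\}$ and $w_t(\bot)=0$. Then

$$
\nu_t[w_t]\le1,\qquad w_t\le\frac1\gamma,\qquad w_t(1-x_t)\le\frac1b,\qquad w_tx_t(1-x_t)\le\frac1P. \tag{4}
$$

For a set $B$, let $g_t(B,z)=w_t(z)(\mathbf 1_B(z)-x_t(z))$. For a sequence $A=(A_t)$ of random sets, let

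$$
\Gamma(A)=\mathbb E\sum_t\big(g_t(A_t,Z_t)-\nu_t[g_t(A_t,\cdot)]\big).
$$

By the definition of $x_t$, we have $\mathbb E\,\nu_t[g_t(S^*,\cdot)]=0$. The expected regret at step $t$ exceeds $\mathbb E\,g_t(S^*,Z_t)$ by the expectation of $(1-\pi_tw_t)(\mathbf 1_{S^*}-x_t)$ at $f_t$. This quantity vanishes unless $\pi_t(f_t)<\gamma$, and in that case it is at most $1-x_t(f_t)\le\gamma/b$. Since $\pi_t\ge p$,

$$
\mathbb E[\text{regret}]\le\Gamma(S^*)+\mathbf 1(\gamma>p)\,\gamma T/b. \tag{5}
$$

Also, $\mathbb E\,\nu_t[g_t(S^*,\cdot)^2]=\mathbb E\,\nu_t[w_t^2x_t(1-x_t)]\le1/P$. Therefore

$$
\mathbb E\,\nu_t[g_t(A_t,\cdot)^2]\le1/P+\mathbb E\,\nu_t[w_t^2\mathbf 1_{A_t\triangle S^*}]. \tag{6}
$$

**Learners.** A *$(d,\Delta)$-learner* is a deterministic procedure holding a set $A\subseteq\mathcal U$, which need not be feasible. For a target $S\in\mathcal S$, a *correction* gives it some $f\in A\triangle S$ and one of $\Delta$ possible hints, determined by $S$ and $f$. The learner then updates $A$. We require that at most $d$ corrections can occur. The learner is *one-sided* if $A\subseteq S$ always holds.

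A system of dimension at most $d$ has a $(d,1)$-learner [8].

A network has a one-sided $(k,\Delta)$-learner. Fix a placement realizing $S$, and let $A$ be the set served by the copies discovered so far. The hint names a neighbor of the user that stores the requested file. Each correction discovers one of the $k$ copies.

Suppose that a network shatters a tree of depth $n\ge k$. Each branch is determined by the positions and hints of this learner's corrections along it. Hence $2^n\le(en\Delta/k)^k$, which shows that the dimension is $O(D)$.

**Trackers.** Fix a $(d,\Delta)$-learner and $\tau\in(0,1/2]$. The *$\tau$-tracker* runs the learner with target $S^*$ and asks questions. A question about $f$ is answered "no" if $f\notin A\triangle S^*$. Otherwise it is answered "yes," together with the hint, and the learner is corrected.

Call $f$ *doubtful* if the conditional probability of "yes," given the observations and answers so far, is at least $\tau$. Before step 1 and after each step, the tracker asks about doubtful types one at a time, until none remains. It starts with the type just observed if that type is doubtful, and otherwise follows a fixed order. This terminates because no type is asked about twice between corrections.

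Let $A_t$ be the tracker's set during step $t$. Trackers do not influence the policy and do not share answers. Call step $t$ a *surprise* if $Z_t\in A_t\triangle S^*$ and $Z_t$ is doubtful immediately after it is observed.

> **Lemma 1.** There are at most $d$ surprises. For all $t$ and $f$,
> $$\Pr(f\in A_t\triangle S^*\mid Z_{<t})\le\tau,\qquad \Pr(Z_t\in A_t\triangle S^*,\ t\text{ is not a surprise}\mid Z_{\le t})\le\tau.$$
> For a one-sided learner, the right sides can be replaced by $2\tau(1-x_t(f))$ and $2\tau\Pr(Z_t\notin S^*\mid Z_{\le t})$, respectively.

*Proof.* Every surprise causes a correction. Given the tracker's information, a type $f$ that is not doubtful has error probability less than $\tau$. For a one-sided learner, either $f\in A$ and the error probability is zero, or $f\notin A$ and $f\notin S^*$ has conditional probability at least $1/2$. In both cases the error probability is at most $2\tau$ times the conditional probability of $f\notin S^*$.

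Apply these facts to $f$ just before step $t$, when no type is doubtful, and to $Z_t$ just after it is observed. Averaging over the answers gives the claims. ∎

> **Lemma 2.** Let $H(\tau)=d(2+\ln(\Delta/\tau))$. Let $A,A'$ be trackers with thresholds $\tau,\tau'$. Suppose that the real function $h_t$ on $\mathcal U\cup\{\bot\}$ is determined by $(Z_{<t},A_t,A_t')$. Then
> $$\mathbb E\sum_t\big(h_t(Z_t)-\nu_t[h_t]\big)\le H(\tau)+H(\tau')+\mathbb E\sum_t\nu_t[\varphi(h_t)].$$
> If $A'$ is not used, the term $H(\tau')$ can be omitted.

*Proof.* Each question has conditional probability at least $\tau$ of a "yes," and at most $d$ answers are "yes." The number $Q$ of questions therefore satisfies $\mathbb EQ\le d/\tau$.

Let $\omega$ be an independent i.i.d. sequence of artificial answers. Each is "no" with probability $1-\tau$, and "yes" with any given hint with probability $\tau/\Delta$. Run the tracker's rule on these answers, freezing it if it reaches a history of probability zero. Do the same independently for the second tracker, with answers $\omega'$.

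For fixed $(\omega,\omega')$, the resulting functions $\tilde h_t$ depend only on $Z_{<t}$. Hence

$$
W(\omega,\omega')=\prod_t\frac{e^{\tilde h_t(Z_t)}}{\nu_t[e^{\tilde h_t}]}
$$

has expectation one. Jensen's inequality gives $\mathbb E\ln\mathbb E_{\omega,\omega'}W\le0$.

The sequence $\omega$ begins with the true answers with probability at least $(\tau/\Delta)^de^{-2\tau Q}$. The expected negative logarithm of this quantity is at most $H(\tau)$, and likewise for $\omega'$. When both sequences match, $\tilde h_t=h_t$ for all $t$. Consequently,

$$
\mathbb E\sum_t\big(h_t(Z_t)-\ln\nu_t[e^{h_t}]\big)\le H(\tau)+H(\tau').
$$

Finally, $\ln\nu_t[e^{h_t}]\le\nu_t[e^{h_t}]-1=\nu_t[h_t]+\nu_t[\varphi(h_t)]$. ∎

We will use that $\varphi(s)/s^2$ is increasing on $\mathbb R$. In particular, $\varphi(s)\le s^2$ for $s\le1$.

### B. Proof of Theorem 1

Assume first that $n=bT/d\ge1$. We claim that

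$$
\max\big\{\sqrt{dTL/P},\ d/b\big\}\le\rho\le4T. \tag{7}
$$

The first lower bound follows from $\ln(1+y)\le y$. For the second, $L\ge1$, and both $P/b$ and $L$ are at most $e^{L-1}$. Thus $y\le e^{L-1}$ and $\ln(1+y)\le L$.

If $a\le b$, then $L\le\ln(en)\le n$, so $y\le1$ and $\rho\le2\sqrt{dTL/b}\le2T$. If $a\ge b$, then $L=\ln(ea/b)$ and

$$
n\ln(1+y)\ge\ln(1+ny)\ge\ln\big(1+\sqrt{a/b}\big)\ge L/4.
$$

This proves (7).

#### Upper bound

Take $\gamma=\max\{p,\sqrt{bd/T}\}\le b$. If $a\ge b$, then $\gamma=p=b$. Otherwise $P=b$. In either case, (7) shows that $d/\gamma$ and the last term of (5) are each at most $\rho$.

Use a $(d,1)$-learner. Let $A^j$ be the tracker with threshold $\tau_j=2^{-j-1}(\gamma/P)^2$, and let $J\ge0$ be the first index with $\tau_J\le d/(\gamma T)$. Since $1+\ln(P/\gamma)\le L$, we have $H(\tau_0)\le3dL$.

*First level.* By (4), (6) and Lemma 1,

$$
\mathbb E\,\nu_t[g_t(A^0_t,\cdot)^2]\le1/P+\tau_0/\gamma\le2/P.
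$$

Set $s=\ln(1+y)$ and $h_t=bs\,g_t(A_t^0,\cdot)$. By (4), $h_t\le s$, so $\varphi(h_t)\le b^2g_t(A_t^0,\cdot)^2\varphi(s)$. Moreover, $\varphi(s)=y-\ln(1+y)\le y^2/2$. Lemma 2 gives

$$
\Gamma(A^0)\le\frac{3dL+b^2Ty^2/P}{bs}=4\rho.
$$

*Intermediate levels.* For $1\le j\le J$, put $\eta_j=\sqrt{d\gamma/(\tau_{j-1}T)}$. The choice of $J$ ensures that $\eta_j\le\gamma$. The function

$$
h_t=\eta_jw_t\big(\mathbf 1_{A^j_t}-\mathbf 1_{A_t^{j-1}}\big)
$$

therefore satisfies $|h_t|\le1$. By (4) and Lemma 1, $\mathbb E\,\nu_t[h_t^2]\le2\eta_j^2\tau_{j-1}/\gamma$. Lemma 2 gives

$$
\Gamma(A^j)-\Gamma(A^{j-1})\le\Big(\frac{2H(\tau_j)}d+2\Big)\sqrt{\frac{dT\tau_{j-1}}\gamma}.
$$

Since $\sqrt\tau\ln(e/\tau)=O(\tau^{1/4})$, these terms sum to

$$
O\big(\tau_0^{1/4}\sqrt{dT/\gamma}\big)=O\big(\sqrt{dT/P}\big)=O(\rho).
$$

*Last level.* Write $E_t=A_t^J\triangle S^*$. Separating the surprises and using Lemma 1,

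$$
\Gamma(S^*)-\Gamma(A^J)\le\mathbb E\sum_t\big(w_t(Z_t)\mathbf 1_{E_t}(Z_t)+\nu_t[w_t\mathbf 1_{E_t}]\big)\le\frac d\gamma+2\tau_JT\le3\rho.
$$

Adding the three estimates and applying (5) gives regret $O(\rho)$.

#### Lower bound

*The system.* Let $M=\lfloor d/2\rfloor\ge d/3$. Let $q\ge16$ be a prime with $pq\le32P$, to be chosen below, and let $\mathcal U$ consist of $M$ copies of the plane $\mathbb F_q^2$.

A configuration chooses one of the $q^2$ nonvertical lines in each plane. It serves the union of these lines if $a\ge b$, and the complement of the union if $a<b$. Two points determine a line, so a learner needs at most two mistakes per plane. The dimension is thus at most $d$.

*The requests.* Hide an independent uniform nonvertical line in each plane. Given these lines, requests are i.i.d. Each picks a uniform plane and then a point with law

$$
\mu_\ell(f)=q^{-2}\big(1-\varepsilon+\varepsilon q\,\mathbf 1_\ell(f)\big),
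$$

where $\ell$ is the hidden line of that plane. We take $0<\varepsilon\le1/2$ if $a\ge b$, and $-1/(2q)\le\varepsilon<0$ otherwise.

The line $\ell$ has mass $1/q+\varepsilon(1-1/q)$. A line crossing it has mass $1/q$, and a parallel line has mass $(1-\varepsilon)/q$. In both systems, a wrong line in one plane therefore loses at least $|\varepsilon|(1-1/q)/M$ expected hits per step.

*Information per step.* Give the policy the following stronger feedback. It learns the plane of the request and an independent mode:

- with probability $p$, it sees the point;
- with probability $P-p$, it sees the point if it lies on the chosen line, and otherwise learns only that it does not;
- with probability $1-P$, it learns nothing further.

The original feedback can be simulated from this one.

Fix a plane. In the *null model*, its requests follow the uniform law $\mu_0$, and the other planes are unchanged. Put $s=q|\varepsilon|$ and $\kappa=|\varepsilon|\ln(1+s)$, so that $\kappa\ge\varepsilon^2$. Bounding the divergence by its symmetrization gives

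$$
\mathrm{KL}(\mu_\ell\|\mu_0)\le\varepsilon\Big(1-\frac1q\Big)\ln\Big(1+\frac{\varepsilon q}{1-\varepsilon}\Big)\le|\varepsilon|\ln(1+2s)\le2\kappa.
$$

Now consider the second mode with a wrong chosen line. The observation partitions the plane into the points of that line and one remaining cell. Write the divergence as a sum over cells $F$ of the terms $\mu_0(F)\psi(\mu_\ell(F)/\mu_0(F))$, where

$$
0\le\psi(v)=v\ln v-v+1\le(v-1)^2.
$$

The wrong line contains at most a fraction $1/(q-1)$ of the points on $\ell$, and at most that fraction of the points off $\ell$. Its points thus contribute at most $2\kappa/(q-1)$. The remaining cell has likelihood ratio $1$ or $1+\varepsilon/(q-1)$, and contributes at most $\kappa/(q-1)$. The total is at most $4\kappa/q$.

Hence one step contributes divergence at most

$$
\frac\kappa M\Big(2p+\frac{4P}q+2P\,\mathbf 1(\ell\text{ is chosen})\Big).
$$

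*Stopping.* Let $E$ be the event that $\ell$ is chosen more than $T/q$ times. Stop the experiment as soon as this happens, before that step's feedback. By the chain rule and $pq\le32P$, the joint laws of the hidden lines and the stopped transcript in the two models have divergence at most $70\kappa PT/(Mq)$. This is at most $\frac14\ln q$ provided that

$$
s\ln(1+s)\le\frac{Mq^2\ln q}{280PT}. \tag{8}
$$

In the null model, $\ell$ is independent of the policy's choices. Fewer than $q$ lines can be chosen more than $T/q$ times, so $E$ has null probability at most $1/q$. Under (8), data processing gives

$$
\Pr(E)\ln q\le\tfrac14\ln q+\ln2,
$$

and so $\Pr(E)\le1/2$. Summing over the planes, the expected regret is at least

$$
\tfrac12|\varepsilon|(1-1/q)^2T\ge|\varepsilon|T/4.
$$

*Parameters for $a\ge b$.* By Bertrand's postulate, choose $q\in[16a/b,32a/b]$. Then $\ln q\ge L$, and the right side of (8) is at least $y^2/4$. Take $s=y^2/(8\ln(1+y))$. Since $s\le y(1+y)$, we have $\ln(1+s)\le2\ln(1+y)$, so (8) holds. Moreover, $\varepsilon T=sT/q\in[\rho/256,\rho/128]$. By (7), $\varepsilon\le1/2$, and the regret is $\Omega(\rho)$.

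*Parameters for $a<b$.* Put $r=\min\{b/a,n^{1/4}\}$, with $b/0=\infty$, and choose $q\in[16r,32r]$. Then $\ln q\ge L/4$. Take $\varepsilon=-y/100$. Since $y^2=L/n\le2/\sqrt n$, we have $s\le0.32\sqrt2<1/2$. The right side of (8) is at least $q^2y^2/3360\ge s^2$, so (8) holds. The regret is at least $yT/400=\sqrt{dTL/b}/400\ge\rho/800$.

Finally, suppose that $bT<d$. Raising $b$ to $d/T$ cannot increase the minimax regret. At that value, (7) gives $\rho\ge T$, so the regret is $\Omega(T)$. The upper bound $T$ is trivial. ∎

### C. Proof of Theorem 2

#### Upper bound

Put $\gamma=\sqrt{bD/T}\le b$ and $B=D/\gamma=\gamma T/b=\sqrt{DT/b}$. By (5), it suffices to prove $\Gamma(S^*)=O(B)$.

Use the one-sided $(k,\Delta)$-learner. Let $A^j$ be the tracker with threshold $\tau_j=2^{-j-1}$, so that $H(\tau_j)\le(j+3)D$. Lemma 1 and (4) give

$$
\mathbb E\,\nu_t\big[w_t^2\mathbf 1_{S^*\setminus A_t^j}\big]\le2\tau_j/b. \tag{9}
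$$

Put $\eta_j=2^{j/2}\gamma$. For $f\in\mathcal U$, let $J_t(f)$ be the largest $j\ge0$ with $\eta_jw_t(f)\le1$. It exists because $1\le w_t(f)\le1/\gamma$. Maximality implies

$$
\tau_{J_t(f)}\le\gamma^2w_t(f)^2\le\gamma w_t(f). \tag{10}
$$

Define $\hat A_t=\{f:f\in A_t^{J_t(f)}\}\subseteq S^*$.

*First level.* Apply Lemma 2 to $h_t=\gamma g_t(A^0_t,\cdot)\le1$. By (6) and (9),

$$
\Gamma(A^0)\le3D/\gamma+2\gamma T/b=5B.
$$

*Intermediate levels.* We have

$$
g_t(\hat A_t,\cdot)-g_t(A_t^0,\cdot)=\sum_{j\ge1}w_t\,\mathbf 1(J_t\ge j)\big(\mathbf 1_{A_t^j}-\mathbf 1_{A_t^{j-1}}\big).
$$

The $j$-th summand has absolute value at most $1/\eta_j$. By (9), its expected second moment under $\nu_t$ is at most $3\cdot2^{-j}/b$. Applying Lemma 2 to $\eta_j$ times this summand, and summing over $j$, gives

$$
\Gamma(\hat A)-\Gamma(A^0)\le\sum_{j\ge1}(2j+9)2^{-j/2}B=O(B).
$$

*Remainder.* Since $\hat A_t\subseteq S^*$,

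$$
\Gamma(S^*)-\Gamma(\hat A)\le\mathbb E\sum_tw_t(Z_t)\mathbf 1(Z_t\in S^*\setminus\hat A_t).
$$

Steps that are surprises for the tracker of level $J_t(Z_t)$ contribute at most $\sum_jk/\eta_j\le4B$.

The level $J_t(Z_t)$ is determined by $Z_{\le t}$. By Lemma 1 and (10), the other steps contribute at most

$$
2\gamma\,\mathbb E\sum_tw_t(Z_t)^2\mathbf 1(Z_t\notin S^*)\le\frac2\gamma\,\mathbb E\sum_th_t(Z_t),
$$

where $h_t=\gamma^2w_t^2(1-\mathbf 1_{A_t^0})\in[0,1]$.

Lemma 1 also gives $\Pr(f\notin A_t^0\mid Z_{<t})\le2(1-x_t(f))$, so $\mathbb E\,\nu_t[h_t]\le2\gamma^2/b$. Since $\varphi(h_t)\le h_t$, Lemma 2 yields

$$
\mathbb E\sum_th_t(Z_t)\le3D+4\gamma^2T/b=7D.
$$

The remainder is therefore at most $18B$, which proves the upper bound.

#### Lower bounds

> **Lemma 3.** Suppose that $2M$ distinct types form pairs $(f_j^+,f_j^-)$, with $M\le2PT$, and that each $S\in\mathcal S$ contains at most $M$ of them. Suppose also that each $\sigma\in\{\pm1\}^M$ has an associated $S_\sigma\in\mathcal S$ containing exactly one type per pair, and that $\Pr(f_j^{\sigma_j}\in S_\sigma)\ge5/8$ for uniform $j$ and $\sigma$. Then $\mathcal R_T^*\ge\sqrt{MT/P}/160$.

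*Proof.* By monotonicity, assume $a=b=P$. Put $\varepsilon=\frac1{10}\sqrt{M/(PT)}$ and draw $\sigma$ uniformly. Let requests be i.i.d., with $f_j^\pm$ having probability $(1\pm\sigma_j\varepsilon)/(2M)$.

With $v_j(S)=\mathbf 1_S(f_j^+)-\mathbf 1_S(f_j^-)$, the hit probability of $S$ is at most

$$
\frac12+\frac\varepsilon{2M}\sum_j\sigma_jv_j(S).
$$

Equality holds for $S_\sigma$, whose expected hit probability is thus at least $1/2+\varepsilon/8$.

The laws of the observations under two sign vectors differing only in $\sigma_j$ have divergence at most $3PT\varepsilon^2/M=0.03$. Pinsker's inequality gives $\mathbb E[\sigma_jv_j(S_t)]\le1/8$. The policy's hit probability is at most $1/2+\varepsilon/16$, so its regret is at least $\varepsilon T/16$. ∎

*Every network.* Assign to each slot two private files and one user adjacent to its cache. This gives $k$ pairs of types, all involving different files. A placement serves at most $k$ of them, and any choice of one type per pair is feasible. Lemma 3 applies with $M=k$. This also proves the last claim of the theorem for $\Delta=1$.

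*A hardest network.* For $2\le\Delta\le m$, put $r=\lfloor\log_2\Delta\rfloor$. Form $\lfloor m/2^r\rfloor$ groups of $2^r$ caches, and label the caches of each group by $\{\pm1\}^r$. Give each leftover cache a private user who makes no requests.

Each group has $2^rC$ private files and users $(s,\pm)$ for $1\le s\le r$. User $(s,\pm)$ is adjacent to the caches of its group whose $s$-th coordinate is $\pm1$. A file and an index $s$ define a pair of types. The number of pairs is

$$
M=r2^rC\lfloor m/2^r\rfloor\in[rk/2,\,rk].
$$

A slot in a group serves at most $r$ of these types, so a placement serves at most $M$.

Given $\sigma$, each file prefers the cache labeled by its $r$ signs. Split each group's files into $C$ fixed batches of size $2^r$, and give each batch one slot per cache. Within a batch, give every preferred cache to one file that prefers it, and put the remaining files in the remaining slots.

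Each file is then stored exactly once in its group. In expectation, a fraction at least $1-1/e>5/8$ of the files receive their preferred cache. Lemma 3 applies, since $M\le2D\le2PT$, and $M=\Theta(D)$. ∎

### D. Proof of Theorem 3

**Effect of shifting the noise.** On its support, an interval with right endpoint $0$, each noise coordinate has density $(b/\eta)e^{-(a-b)u/\eta}$. Moreover,

$$
\mathbb E[-\xi_{j,i}]=\eta\int_0^1\frac{1-v}{\pi(v)}\,dv\le\eta\int_0^1\min\Big\{\frac1b,\frac1{av}\Big\}dv=\frac{\eta L_0}P. \tag{11}
$$

Let $\Psi_s(x)$ be the solution at time $s$ of the affine equation $X'=\pi(X)/\eta$ with $X(0)=x$. Explicitly,

$$
\Psi_s(x)=e^{(a-b)s/\eta}x+\Psi_s(0)=x+\frac{\pi(x)}\eta\int_0^se^{(a-b)r/\eta}dr.
$$

Shift one coordinate upward by $s\ge0$. On $(-\infty,0]$, its new density is at most $e^{(a-b)s/\eta}$ times the old one. Its mass on $(0,\infty)$ is at most $\Psi_s(0)$. Therefore, for any measurable $h$ with values in $[0,1]$, the shift changes $\mathbb Eh(\xi)$ to at most $\Psi_s(\mathbb Eh(\xi))$. Iterating, for any $0/1$ vector $v$ with at most $\Delta$ ones,

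$$
\mathbb Eh(\xi+sv)\le\Psi_{\Delta s}\big(\mathbb Eh(\xi)\big). \tag{12}
$$

**Effect of increasing a count.** The following argument covers both variants. Let $z(\hat n,\xi)$ maximize (1), and let $\Phi(\hat n)$ be the expected maximum. For fixed counts the maximizer is almost surely unique, because the maximum is convex in $\xi$ and hence differentiable almost everywhere.

Fix $f=(u,i)$, and let $v$ indicate the pairs $(j,i)$ with $j\sim u$. We claim that, almost surely,

$$
c_f\big(z(\hat n+s\mathbf 1_f,\xi)\big)\le c_f\big(z(\hat n,\xi+sv)\big).
$$

Let $z'$ be the maximizer on the right. If $\langle v,z'\rangle\ge1$, the claim is immediate. Otherwise, the objective on the left is everywhere at most the objective on the right, with equality at $z'$. Then $z'$ maximizes both, and the claim follows.

Put $Y(s)=\mathbb E\,c_f(z(\hat n+s\mathbf 1_f,\xi))$ and $Y=Y(0)$. By (12), $Y(s)\le\Psi_{\Delta s}(Y)$. The value of $c_f$ at the maximizer is a subgradient of the maximum with respect to $\hat n_f$, so

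$$
\Phi(\hat n+K\mathbf 1_f)-\Phi(\hat n)=\int_0^KY(s)\,ds. \tag{13}
$$

**One step.** Condition on the past, take $f=f_t$, and let $x$ be its hit probability. For the exact variant, $x=Y$. For the relaxed variant, $(1-1/e)Y\le x\le Y$, because

$$
(1-1/e)\,c_f(z)\le1-\prod_{j\sim u}(1-z_{j,i})\le c_f(z).
$$

In either case, the observation probability $\theta=\pi(x)$ is at least $\pi(Y)/2$.

Suppose that $\theta>0$. The request is observed with probability $\theta$, and its count then increases by an independent geometric variable $K$ of mean $1/\theta$. The expected increment is one. Also,

$$
\mathbb Ee^{\theta K/2}=\frac\theta{e^{-\theta/2}-1+\theta}\le2,\qquad\text{so}\qquad\mathbb E\,\varphi(\theta K/2)\le\frac12.
$$

We have $(a-b)\Delta/\eta\le\theta/2$. This is trivial for $a\le b$. For $a>b$, it follows from $\theta\ge b$ and $\eta\ge2\Delta a/b$. Hence

$$
\int_0^K(Y(s)-Y)\,ds\le\frac{2\Delta\theta}\eta\int_0^K\!\!\int_0^se^{\theta r/2}\,dr\,ds=\frac{8\Delta}{\eta\theta}\,\varphi(\theta K/2).
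$$

By (13), the expected increase of $\Phi$ is at most $Y+4\Delta/\eta$.

If $\theta=0$, then $a=0$ and $x=Y=1$, and the counts do not change.

**Summation.** Index $Y$ and $\theta$ by the step, and let $S^*$ be the set served by an optimal placement. Since the noise is nonpositive, $\Phi(0)\le0$. By (11),

$$
\Phi(\hat n)\ge\sum_{f\in S^*}\hat n_f-k\eta L_0/P.
$$

Summing the expected increments of $\Phi$ therefore gives

$$
\mathbb E\sum_t\mathbf 1(\theta_t>0)\big(\mathbf 1(f_t\in S^*)-Y_t\big)\le\frac{k\eta L_0}P+\frac{4\Delta T}\eta\le R.
$$

On steps with $\theta_t=0$, the difference $\mathbf 1(f_t\in S^*)-Y_t$ is nonpositive. Thus $\mathbb E\sum_tY_t\ge\mathrm{OPT}-R$, and the relations between $x$ and $Y$ give both guarantees. Each step uses one draw for the installed placement and at most one more, in expectation, for resampling. ∎
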